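# Continual Counting with Arbitrary Privacy Expiration: Optimal Error at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Under gradual privacy expiration, an item that entered a stream $d$ steps ago may suffer privacy loss $G(d)$, where $G$ is non-decreasing. Andersson, Henzinger, Pagh, Steiner and Upadhyay gave a continual counting algorithm for polylogarithmic $G$. We determine the optimal error per time step for every $G$, every stream length $T$ and every failure probability $\beta\le e^{-7}$. One explicit formula gives the answer up to universal constants, and our upper and lower bounds concern exactly the same $G$.

For $G(d)=\Theta(\log^\lambda d)$ with $\lambda>1$, the optimal error is $\Theta(\log(1/\beta)/(\log\log(1/\beta))^\lambda)$, independently of the time $t$. The previous bound was $O(\sqrt{\log t\,\log(1/\beta)})$. The maximum error falls from $O(\log T)$ to $\Theta(\log T/(\log\log T)^\lambda)$. A single algorithm attains these bounds for all $t$ and $\beta$, in $O(\log t)$ space and constant amortized time. The formula also resolves the critical case. Bounded error is possible if and only if $\sum_d e^{-G(d)}$ converges, and for $G(d)=1+\ln(d+1)$ the optimal expected squared error is $\Theta(\log\log T)$.

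## 1 Introduction

In *continual counting* [7, 8], an algorithm reads $x_1,x_2,\dots$ and after each item publishes a private estimate of the sum so far. Old data is often less sensitive than new data, so Bolot et al. [5] allowed the privacy loss of an item to grow with its age.

Andersson et al. [1] gave algorithms that exploit slow growth. Their main theorem treats loss $O(\varepsilon(1+\log^\lambda(d-B+1)))$ at age $d\ge B$, and no loss before age $B$. For $\lambda\ne3/2$ it gives expected squared error $O(B^2+(1+\log^{3-2\lambda}t)/\varepsilon^2)$ at time $t$. With probability $1-\beta$ it gives error
$$O\big(B+\varepsilon^{-1}\log^{\max\{1/2,\,3/2-\lambda\}}(t)\sqrt{\log(1/\beta)}\big).$$
The concentration inequality behind this bound requires $\log(1/\beta)=O(\log t)$.

We strengthen that theorem in three ways.

- *Smaller error.* For every $\lambda>1$ we remove the dependence on $t$ and obtain the optimal dependence on $\beta$.
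- *Optimality for every expiration function.* We prove matching bounds with no assumption on the function beyond monotonicity.
- *Less space.* Our efficient algorithm uses $O(\log t)$ space instead of $O(B+\log t)$.

**Related Works.** Without expiration, the binary tree mechanism [7, 8] has maximum error $O(\log^2T/\varepsilon)$ and expected squared error $O(\log^3T/\varepsilon^2)$. Bairaktari, Dahl and Larsen [3] and Harrison and Leeman [13] recently proved the first bound optimal, and [13] also proves the second optimal. These results concern a constant loss $\varepsilon\le1$. For growing losses, the lower bound in [1] is a packing argument. It constrains $G$ only at ages comparable to the error.

Our lower bound builds on [13]. From it we take the use of a random input, the residual against a neighboring input, tests on both sides of an interval, and a telescoping potential. Randomized search down a tree appears in Ghazi et al. [12] and in [3].

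Our algorithms use delay and uneven budgets across levels as in [1], and doubling epochs as in [7]. They cut a stream into phases with the sparse vector technique, as in [9]. Noise whose variance is exponentially small in the privacy loss is due to Geng and Viswanath [11]. Releasing one value at several privacy levels at no extra cost is developed in [2, 6, 14].

### 1.1 Our Contributions

We write $G=\varepsilon g$, where $g$ is the expiration function of [1, 5].

**Definition 1.1** ([5]). Let $G:\mathbb N\to\mathbb R_{\ge0}$ be non-decreasing. An online algorithm has *loss $G$* if the following holds for all $j\le\tau$ and all pairs of streams that differ only at position $j$, by at most $1$. The probabilities of any event determined by the first $\tau$ outputs differ by a factor of at most $e^{G(\tau-j)}$.

Let $\mathcal E_t$ be the output at time $t$ minus $\sum_{i\le t}x_i$. We define three optimal errors, each an infimum over algorithms with loss $G$ on $\{0,1\}^T$:

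- $\mathrm{err}_\beta$ is the infimum of those $\alpha$ with $\max_{x,t}\Pr[|\mathcal E_t|>\alpha]\le\beta$.
- $\mathrm{err}_2$ is the infimum of $\max_{x,t}(\mathbb E\,\mathcal E_t^2)^{1/2}$.
- $\mathrm{err}_\infty$ is the infimum of those $\alpha$ with $\max_x\Pr[\max_t|\mathcal E_t|>\alpha]\le1/3$.

**Definition 1.2.** Let $u\ge1$. A positive integer $D$ is *$(t,u)$-feasible* if
$$\sum_{k=1}^\infty\min\Big\{1,\frac{ku}D\Big\}\,\ln\Big(1+\sum_{m=1}^{\lfloor t/D\rfloor}e^{k(u/D-G(mD))}\Big)\le D.\tag{1}$$
Let $\Phi_G(t,u)$ be the least such $D$. Let $\Phi^\infty_G(T)$ be the least $D$ that is $(T,\max\{1,\ln(T/D)\})$-feasible.

Both numbers exist, since every $D>t$ is feasible. We write $\asymp$ for equality up to constant factors.

**Theorem 1.3.** *For every $G$, every $T\ge1$ and every $0<\beta\le e^{-7}$, with universal constants,*
$$1+\mathrm{err}_\beta\asymp\Phi_G(T,\ln(1/\beta)),\qquad 1+\mathrm{err}_2\asymp\Phi_G(T,1),$$
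$$\mathrm{err}_\infty+\sqrt{\ln(eT)}\asymp\Phi_G^\infty(T)+\sqrt{\ln(eT)}.$$
*If $G(d)\le cd$ for all $d\ge1$, then $1+\mathrm{err}_\infty\asymp\Phi^\infty_G(T)$, with constants depending only on $c$.*

We give two algorithms for unbounded streams. The first handles real inputs and all confidence levels at once. Like the theorem of [1], it specifies the loss up to a constant factor.

**Theorem 1.4.** *For every $G$ there is an algorithm with loss $72G$ for unbounded streams with $x_i\in[0,1]$, with the following guarantee. For all $t$ and all $u\ge1$, we have $|\mathcal E_t|=O(\Phi_G(t,u))$ with probability at least $1-e^{-u}$. Also $\mathbb E\,\mathcal E_t^2=O(\Phi_G(t,1)^2)$. The algorithm uses $O(\log t)$ space and $O(1)$ amortized time per item.*

A constant factor in $G$ can change the order of the error when $G$ is close to logarithmic. The second algorithm loses no such factor.

**Theorem 1.5.** *For every $G$ and $u\ge1$ there is an algorithm with loss $G$ for unbounded binary streams, with the following guarantee. For all $t$, we have $|\mathcal E_t|=O(\Phi_G(t,u)+\sqrt u)$ with probability at least $1-e^{-u}$. For $u=1$, also $\mathbb E\,\mathcal E_t^2=O(\Phi_G(t,1)^2)$.*

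For the functions studied in [1], the formula can be evaluated.

**Corollary 1.6.** *Fix $\varepsilon,\lambda>0$. Let $G(d)=0$ for $d<B$ and $G(d)=\varepsilon(1+\ln^\lambda(d-B+1))$ for $d\ge B$. Let $T\ge16$, $L=\ln T$, and*
$$(\kappa,R)=\begin{cases}(L^{1-\lambda},\,L)&\text{if }\lambda<1,\text{ or }\lambda=1\text{ and }\varepsilon<1,\\(1,\,\ln L)&\text{if }\lambda=\varepsilon=1,\\(1,\,1)&\text{otherwise.}\end{cases}$$
*With constants depending only on $\varepsilon$ and $\lambda$,*
$$\Phi_G(T,u)\asymp\min\Big\{T,\ B+\kappa\sqrt{R\min\{u,R\}}+\frac u{\ln^\lambda(2+u)}\Big\},\qquad\Phi_G^\infty(T)\asymp\Phi_G(T,L).$$
*For $\varepsilon\le1$ and $\lambda\ne3/2$, with a constant depending only on $\lambda$,*
$$\Phi_G(T,u)=O\Big(B+\frac{(1+L^{3/2-\lambda})\sqrt u}{\varepsilon}+\frac{u}{\varepsilon\ln^\lambda(2+u/\varepsilon)}\Big).\tag{2}$$

Apply Theorem 1.4 to $G/72$. By (2), the resulting bounds are never worse than those of [1] for $\varepsilon\le1$ and $u=O(L)$. They are optimal for all $t$ and $\beta$ simultaneously, unless $\lambda=1$ and $\varepsilon\ge1$. In that case Theorem 1.5 is optimal.

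The table lists the cases where the order of the error improves. Here $B=O(1)$ and $u=\ln(1/\beta)\le L$.

| | Error with probability $1-\beta$ | Expected squared error | Maximum error |
|---|---|---|---|
| [1], $\lambda\ge1$ | $O(\sqrt{Lu})$ | $O(1+L^{3-2\lambda})$, $\lambda\neq 3/2$ | $O(L)$ |
| Here, $\lambda=\varepsilon=1$ | $\Theta\big(\sqrt{\ln L\cdot\min\{u,\ln L\}}+u/\ln u\big)$ | $\Theta(\ln L)$ | $\Theta(L/\ln L)$ |
| Here, $\lambda>1$, or $\lambda=1<\varepsilon$ | $\Theta(u/\ln^\lambda u)$ | $O(1)$ | $\Theta(L/\ln^\lambda L)$ |

In the other cases, Corollary 1.6 shows that the bounds of [1] are optimal for $u\le L$, and it gives the optimal error for larger $u$.

**Corollary 1.7.** *Some algorithm with loss $G$ has bounded expected squared error on unbounded binary streams if and only if $\sum_de^{-G(d)}<\infty$.*

### 1.2 Technical Overview

**Upper bounds.** We group the levels of the dyadic tree into bands within which $G$ changes by less than a factor of two. A band runs a binary tree mechanism that privately checks its own error and restarts when the error is large. This gives it a much lighter tail than a sum of Laplace variables. Repeated projection ensures that blocks shorter than $D$ contribute only $O(D)$ error, for all $D$ at once.

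To obtain loss exactly $G$, we stop the tree at height about $\sqrt u+\ln(1+\sum_{d\le t}e^{-G(d)})$. Above that height, each block has one noise variable that shrinks as the block ages.

**Lower bound.** We hide $k$ extra ones at an unknown age and try to locate them. Subtracting the known counts from the outputs leaves a step of height $k$ plus the error. We detect the step by comparing soft maxima on the two sides of an interval, with a temperature determined by $\beta$.

Our search may skip levels. As a result, it loses a constant factor in success probability for each misleading level, and essentially nothing at the other levels. This precision is needed to detect a term as small as $\log\log T$. A single potential bounds the misleading levels for all $k$ together, which produces the sum over $k$ in (1). For very small $\beta$ we locate many steps at once.

## 2 Preliminaries

Constants are universal unless stated otherwise, and $A\lesssim A'$ means $A=O(A')$. Space is measured in real-valued words. Sampling a noise variable or evaluating $G$ takes unit time. We use the standard composition, post-processing and group privacy properties of $\eta$-differential privacy ($\eta$-DP) [10]. Two numerical inputs are neighbors if one entry changes by at most $1$.

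Define
$$\varphi(x)=\min\{x,x^2\},\qquad\psi_\theta(Y)=\ln\mathbb E\cosh(\theta Y),\qquad\Lambda_k(D,t)=\ln\Big(1+\sum_{m=1}^{\lfloor t/D\rfloor}e^{-kG(mD)}\Big).$$
We have $\varphi(cx)\le c^2\varphi(x)$ for $c\ge1$. The quantity $\Lambda_k(D,t)$ is non-increasing in $k$ and $D$.

Decreasing $|Y|$ cannot increase $\psi_\theta(Y)$. If $Y'$ is symmetric and independent of $Y$, then $\psi_\theta(Y+Y')=\psi_\theta(Y)+\psi_\theta(Y')$. Moreover,
$$\Pr[|Y|>y]\le2e^{\psi_\theta(Y)-\theta y},\qquad\mathbb EY^2\le2e^{\psi_\theta(Y)}/\theta^2.\tag{3}$$

Feasibility is preserved when $D$ increases, when $t$ or $u$ decreases, and when $D$ and $u$ are multiplied by the same positive integer. In particular, $\Phi_G(t,u)\le\lceil u\rceil\Phi_G(t,1)$.

**Helpful lemmas.** The next two lemmas are proved in Appendix A.1. In both, $\Lambda_k$ means $\Lambda_k(D,t)$.

**Lemma 2.1.**

*(a) If $D\le t$ is $(t,u)$-feasible, then $DG(D)>u$ and $\sum_k\min\{1,ku/D\}\Lambda_k\le D$.*

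*(b) Let $c\ge1$. Suppose that $u\le cDG(D)$ and $\sum_k\min\{1,ku/D\}\Lambda_k\le cD$. Suppose also that either $u\le cD^2$ or $\sum_{m=1}^{\lfloor t/D\rfloor}e^{-G(mD)}\le e^{cD-u/D}$. Then $\lceil7c\rceil D$ is $(t,u)$-feasible.*

**Lemma 2.2.** *Let $D_0\le D\le t$, where $D_0$ and $D$ are powers of two, $D_0G(D_0)\ge1$, and $D$ is $(t,u)$-feasible. Put*
$$G_\ell=G(2^\ell D_0),\qquad b_\ell=\max\{1,(\ell+1)/G_\ell\}.$$
*If $\theta\le u/D$, $2^HD_0\le t$ and $H\lesssim D+\Lambda_1(D_0,t)$, then $\sum_{\ell=0}^H\varphi(\theta b_\ell)\lesssim u$.*

## 3 Warmup

### 3.1 Three Ways to Add Noise

These lemmas are proved in Appendix A.2. The second and third are variants of the mechanisms in [11] and [6, 14].

**Lemma 3.1.** *There is a constant $0<c_0\le1$ with the following property. For every integer $h\ge1$ and every $\eta>0$, there is an $\eta$-DP online counter for $2^h$ real inputs whose error $Y$ at each step is symmetric and satisfies*
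$$\psi_\theta(Y)\lesssim h\,\varphi(\theta h/\eta)\qquad\text{for }0<\theta\le c_0\eta.$$
*It uses $O(h)$ space and $O(1)$ amortized time.*

**Lemma 3.2.** *For $\gamma>0$, let $\zeta_\gamma$ be drawn from $\mathrm{Lap}(1/\gamma)$ with probability $e^{-\gamma}$, and from $\mathrm{Lap}(e^{-\gamma}/\gamma)$ otherwise. Adding $\zeta_\gamma$ to a real number is $3\gamma$-DP. For $0<\theta\le\gamma/2$ we have $\psi_\theta(\zeta_\gamma)\le3e^{-\gamma}\theta^2/\gamma^2$.*

**Lemma 3.3.** *Given $0<\gamma_1\le\gamma_2\le\cdots$, one can sample symmetric variables $N_1,N_2,\dots$ such that, for each $r$, releasing $(s+N_1,\dots,s+N_r)$ for an integer $s$ is $\gamma_r$-DP. For $0<\theta\le\gamma_r/2$,*
$$\psi_\theta(N_r)\le2\min\{\theta^2/\gamma_r^2,\ e^{\theta-\gamma_r}\}.$$

### 3.2 A Simple Algorithm for Very Fast Expiration

**Lemma 3.4.** *Let $D=\Phi_G(T,u)$ and suppose $u\ge2D^2$. Some algorithm with loss $G$ on $\{0,1\}^T$ has error $O(D)$ at each step with probability at least $1-e^{-u}$.*

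*Proof.* If $D>T$, output $0$. Otherwise cut the stream into blocks of length $D$. For each block that ended $d\ge D$ steps ago, release its sum by Lemma 3.3 with current parameter $G(d)$. Output the total. This has loss $G$ and omits fewer than $2D$ items.

Put $\theta=u/(2D)\ge D$. The $k=1$ term of (1) gives $\sum_me^{2\theta-G(mD)}\le e^D$, so $\sum_me^{\theta-G(mD)}\le1$. Lemma 2.1(a) gives $\theta\le G(D)/2$. Different blocks have different values of $m=\lfloor d/D\rfloor$. Hence the total noise has $\psi_\theta\le2$, and (3) finishes the proof. ∎

## 4 Proof of Theorems 1.4 and 1.5

If $G\equiv0$, then $\Phi_G(t,u)=t+1$ and we output $0$. Assume $G\not\equiv0$.

### 4.1 Segments, Bands and Pieces

Fix a power of two $D_0$ with $D_0G(D_0)\ge1$, and define $G_\ell$ and $b_\ell$ as in Lemma 2.2. A *block of level $\ell$* is an integer interval $(i2^\ell D_0,(i+1)2^\ell D_0]$ with $i\ge0$. A block $I$ is *ripe* at time $t$ if $\max I+|I|\le t$. Sub-blocks of a ripe block are ripe.

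**Segments.** The first segment is $(0,D_0]$. Each epoch $(s,2s]$, for $s=D_0,2D_0,4D_0,\dots$, is divided into segments that are blocks of a common level $H(s)\le\log_2(s/D_0)$. The level $H(s)$ will be non-decreasing in $s$. Therefore at most two segments have begun without being ripe. At time $t\ge D_0$, every segment that has begun has length at most $t$.

**Bands.** Fix non-decreasing weights with $\min\{G_\ell,\ell+1\}\le w_\ell\le G_\ell$. In a segment of level $H$, set $\ell_0=0$. While $\ell_i<H$, let $\ell_{i+1}$ be the least $\ell>\ell_i$ with $w_\ell\ge2w_{\ell_i}$ or $\ell=H$. Band $i$ consists of the levels $\ell_i\le\ell<\ell_{i+1}$.

For each block $P$ of level $\ell_{i+1}$ in the segment, band $i$ runs an independent counter. Its inputs are the sums of the level-$\ell_i$ sub-blocks of $P$, each supplied when it becomes ripe. We call $P$ the *parent* and these sub-blocks its *children*.

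**Pieces.** At time $t$, the interval $[1,t]$ is partitioned into three kinds of pieces:

1. the ripe segments;
2. for each unripe parent $P$, the union of its ripe children, estimated by the counter of $P$;
3. the fewer than $2D_0$ items in unripe level-$0$ blocks, estimated by $0$.

Each band of an unripe segment gives at most two pieces. A piece with parent $P$ lies within the last $2|P|$ steps.

We use two estimates. First, an item of age $d$ has been read only by bands with $2^{\ell_i}D_0\le d$. Their weights grow geometrically. So in a segment of level $H$,
$$\sum_{\text{bands }i\text{ that have read the item}}w_{\ell_i}\le2\min\{G(d),w_H\}.\tag{4}$$

Second, suppose band $i$ uses Lemma 3.1 with $h=\ell_{i+1}-\ell_i$ and $\eta=w_{\ell_i}/4$. At least half of its levels have $\ell+1\ge h/2$. For these levels $h/\eta\le16(\ell+1)/w_\ell\le16b_\ell$. So for $\theta\le c_0w_{\ell_i}/4$, the error $Y$ of one of its pieces satisfies
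$$\psi_\theta(Y)\lesssim\sum_{\ell_i\le\ell<\ell_{i+1}}\varphi(\theta b_\ell).\tag{5}$$

### 4.2 Proof of Theorem 1.4

> **Algorithm 1.** Let $D_0$ be the least power of two with $D_0G(D_0)\ge1$. Use whole epochs as segments, and set $w_\ell=G_\ell$.
>
> 1. Call band $i$ *steep* if $4G_{\ell_i}\ge\ell_{i+1}$. A counter in a steep band adds an independent $\zeta_{8G_{\ell_i}}$ to each input and reports running totals. The other bands use Lemma 3.1 with $\eta=G_{\ell_i}/4$.
> 2. When a segment of level $\ell$ becomes ripe, estimate it once by its sum plus $\zeta_{8G_\ell}$.
> 3. Starting from $0$, add the estimates of the ripe segments from oldest to youngest. After adding segment $Q$, project onto $[0,\max Q]$.
> 4. Starting from $0$, add the estimates of the band pieces from youngest to oldest. After adding a piece with parent $P$, project onto $[0,2|P|]$.
> 5. Output the sum of the two totals, projected onto $[0,t]$.

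**Privacy.** Band $i$ costs at most $24G_{\ell_i}$. By (4), all bands together cost an item of age $d$ at most $48G(d)$. Its segment costs at most $24G(d)$. The loss is therefore $72G$.

**Space and time.** We store the last two completed block sums at each level, the active counters, and the total of step 3. This takes $O(\log t)$ words. Level $\ell$ is updated once every $2^\ell D_0$ steps.

Each operation in step 4 is a translation followed by a projection onto an interval. Such maps have constant-size descriptions and are closed under composition. Keep the pieces on a stack with the youngest on top. With each piece, store the composition of its map and those of all older pieces.

If $2^vD_0$ is the largest power of two dividing $t$, only pieces meeting the last $2^{v+1}D_0$ steps can change. There are $O(v+1)$ of them, and they are on top of the stack. Nothing changes when $D_0\nmid t$. The amortized time is thus $O(1)$.

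**Accuracy.** Let $D$ be the least power of two with $D\ge\Phi_G(t,u)$. If $D>t$, the error is at most $D$. Otherwise Lemma 2.1(a) gives $D\ge D_0$, and $\theta=c_0u/(8D)$ is at most $c_0G(D)/8$.

Consider steps 3 and 4 separately. In step 4, count the unread items as part of every true partial sum. Each projection interval contains the true partial sum, so no projection increases the absolute error.

In step 3, the error after the last segment shorter than $D$ is at most $D$. In step 4, the error after the last piece with $|P|\le D$ is at most $2D$. If there is no such segment or piece, the same bounds hold at the start.

Every segment added later has $G_\ell\ge G(D)$, and every band used later has $G_{\ell_i}\ge G(D)/2$. Their errors are independent and symmetric, and Lemma 3.2 and (5) apply at our $\theta$. Hence, in either step, $\psi_\theta$ of the final error is at most $2\theta D$ plus the sum of $\psi_\theta$ over these later pieces.

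Let $H$ be the largest $\ell$ with $2^\ell D_0\le t$ and $G_\ell<(\ell+1)/2$, or $0$ if there is none. Then $\Lambda_1(D_0,t)\ge H\ln2-(H+1)/2$, so $H\lesssim1+\Lambda_1(D_0,t)$. The later pieces contribute as follows.

- A piece of a steep band contributes at most $2^{\ell_{i+1}}e^{-2\ell_{i+1}}$. These terms sum to $O(1)$.
- Any other band has $G_{\ell_{i+1}-1}<2G_{\ell_i}<\ell_{i+1}/2$. All its levels are therefore at most $H$, and we use (5).
- A segment of level $\ell>H$ contributes at most $e^{-4(\ell+1)}$.
- A segment of level $\ell\le H$ contributes at most $3\varphi(\theta b_\ell)$.

There are at most two segments of each level. The total is $O(u+\sum_{\ell\le H}\varphi(\theta b_\ell))$, which is $O(u)$ by Lemma 2.2. By (3) and a union bound over the two steps, the error is $O(u/\theta)=O(D)$ with probability at least $1-e^{-u}$.

The algorithm does not depend on $u$. Integrating the tail and using $\Phi_G(t,u)\le\lceil u\rceil\Phi_G(t,1)$ gives the bound on the squared error. ∎

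### 4.3 Proof of Theorem 1.5

> **Algorithm 2.** Let $D_0$ be the least power of two with $D_0G(D_0)\ge u$. Put $a=\sqrt u$ and $K(s)=e^{\Lambda_1(D_0,s)}$, and set
> $$H(s)=\min\{\log_2(s/D_0),\ \lceil12(a+\ln K(2s))\rceil\},\qquad w_\ell=\min\{G_\ell,\ a+\ell\}.$$
>
> 1. Every band uses Lemma 3.1 with $\eta=w_{\ell_i}/4$.
> 2. A ripe segment $Q$ of level $H_Q$ that ended $d$ steps ago is estimated by Lemma 3.3, with current parameter $\gamma_Q(d)=G(d)-\frac12\min\{G(d),a+H_Q\}$.
> 3. Output the sum of the estimates of all pieces, projected onto $[0,t]$.

**Privacy.** The function $\gamma_Q$ is non-decreasing. By (4), the bands cost an item of age $d$ in $Q$ at most $\frac12\min\{G(d),a+H_Q\}$. Step 2 costs it at most $\gamma_Q(d)$. The sum is $G(d)$.

**Accuracy.** Let $D$ be the least power of two with $D\ge\max\{\Phi_G(t,u),\sqrt u\}$, and let $\theta=c_0u/(4D)$. By (3) it suffices to show $\psi_\theta(\mathcal E_t)\lesssim u$. This is immediate if $D>t$.

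Otherwise $D\ge D_0$, so $u/D\le\min\{G_0,a\}=w_0$. Thus (5) applies to every band. Since $\gamma_Q(d)\ge G(d)/2$, Lemma 3.3 applies to every ripe segment.

Let $H$ be the level of the segment containing $t$. Monotonicity of $G$ gives $K(2s)\le2K(s)$, so $H\lesssim D+\Lambda_1(D_0,t)$. The unread items contribute at most $2\theta D_0\le u$. The bands contribute $O(u)$ by (5) and Lemma 2.2.

Call a segment *short* if its level equals the second term in the definition of $H(s)$. At most two segments of each level $\ell\le H$ are not short. Each ripe one has parameter at least $G_\ell/2$ and contributes $O(\varphi(\theta b_\ell))$. Their total is again $O(u)$.

Now let $Q$ be a short ripe segment. Put $z=\max Q$, $d=t-z$ and $y=\min\{d,z\}\ge|Q|$. We have $\theta\le a$ and $(\ln2-\frac12)H_Q\ge2a+2\ln K(z)$. Therefore
$$e^{\theta-\gamma_Q(d)}\le e^{3a/2+H_Q/2-G(d)}\le\frac{2^{H_Q}e^{-G(y)}}{K(y)^2}\le\frac{K(y)-K(y-|Q|)}{K(y)^2}\le\frac1{K(y-|Q|)}-\frac1{K(y)}.$$
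The third inequality holds because $(y-|Q|,y]$ contains $2^{H_Q}$ multiples of $D_0$.

As $Q$ varies, the intervals $(z-|Q|,z]$ are disjoint. So are the intervals $(d-|Q|,d]$, because segment lengths are non-decreasing. The right-hand sides thus sum to at most $1$ over segments with $y=z$, and to at most $1$ over the others. By Lemma 3.3, the short segments contribute at most $4$. ∎

## 5 Lower Bound on the Error

**Theorem 5.1.** *Consider an algorithm with loss $G$ on $\{0,1\}^T$.*

*(i) If $u\ge7$ and $\Pr[|\mathcal E_t|>\alpha]\le e^{-u}$ for all $x$ and $t$, then $\Phi_G(T,u)\lesssim1+\alpha$.*

*(ii) If $\Pr[\max_t|\mathcal E_t|>\alpha]\le1/3$ for all $x$, then $\Phi_G^\infty(T)\lesssim\alpha+\sqrt{\ln(eT)}$. If also $G(d)\le cd$ for all $d\ge1$, then $\Phi_G^\infty(T)=O_c(1+\alpha)$.*

Let $D$ be the least power of two with $D\ge32(\alpha+1)$. If $D>T$, then $D$ is feasible and we are done. Otherwise let $n=\lfloor T/D\rfloor$. Set $\theta=u/(12D)$ in case (i) and $\theta=1$ in case (ii). In both cases $\theta D\ge1/2$.

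We encode $x\in\{0,\dots,D-1\}^n$ as a stream whose $i$th block of length $D$ consists of $x_i$ ones followed by zeros. Any remaining positions are zero. Run the algorithm on a uniformly random vector $X$. Let $Z_i=\mathcal E_{iD}$ for $1\le i\le n$, and $Z_i=0$ for all other integers $i$. Call $i$ an *outlier* if $|Z_i|>\alpha$.

Let $\mathcal I$ be the set of all integer intervals whose length is a power of two and at most $n$. For $I\in\mathcal I$, let $I^-$ and $I^+$ be the adjacent intervals of the same length on its left and right. Put $3I=I^-\cup I\cup I^+$. Writing $\mathrm{clip}$ for projection onto $[-3D,3D]$, define
$$F_I(y)=\frac1\theta\ln\Big(\frac1{|I|}\sum_{i\in I}e^{\theta\,\mathrm{clip}(y_i)}\Big),\qquad\Delta_I(y)=F_{I^+}(y)-F_{I^-}(y).$$
For $s$ uniform on the real interval $[-2D,2D]$, put
$$\pi_I(k)=\Pr_s\big[|\Delta_I(Z+s)|\ge k/4\big],\qquad\nu_k=\frac1n\,\mathbb E_Z\sum_{I\in\mathcal I}\pi_I(k).$$
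Thus $\nu_k$ measures how many levels, around a typical position, mislead a test for a step of height $k$.

### 5.1 Few Levels Are Misleading

**Lemma 5.2.** $\sum_{k\in\{1,2,4,\dots\}}\varphi(\theta k)\,\nu_k\lesssim\theta D$.

*Proof.* Fix $Z$ and $s$. Let $A_\ell(i)=F_{[i,i+2^\ell)}(Z+s)-s$ and $\delta_\ell(i)=A_\ell(i+2^\ell)-A_\ell(i)$. Then
$$A_{\ell+1}(i)=\tfrac12\big(A_\ell(i)+A_\ell(i+2^\ell)\big)+\theta^{-1}\ln\cosh(\theta\delta_\ell(i)/2).$$
We have $|A_\ell|\le5D$. When $2^\ell\le2n$, the function $A_\ell$ is supported on at most $3n$ integers.

Sum the identity over $i\in\mathbb Z$ and over all $\ell$ with $2^\ell\le n$. The terms $A_\ell$ telescope. Since $\ln\cosh(x/2)\gtrsim\varphi(|x|)$, we get
$$\sum_{\ell,i}\varphi(\theta|\delta_\ell(i)|)\lesssim\theta Dn.$$
For $I=[i,i+2^\ell)$ we have $\Delta_I(Z+s)=\delta_\ell(i)+\delta_\ell(i-2^\ell)$. Hence $\sum_{I\in\mathcal I}\varphi(\theta|\Delta_I(Z+s)|)\lesssim\theta Dn$.

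Finally, the sum of $\varphi(\theta k)$ over powers of two $k\le4|\Delta|$ is $O(\varphi(\theta|\Delta|))$. Taking expectations proves the lemma. ∎

### 5.2 Locating the Steps

**Lemma 5.3.** *Let $k,r\ge1$ be integers with $kr\le D/8$. Suppose that $r=1$, or that we are in case (i) and $u\ge D^2$. For a universal constant $C$,*
$$\Big(e^{-C(r+\nu_k)}\sum_{m=1}^ne^{-kG(mD)}\Big)^r\le\max_{1\le\tau\le n}\Pr[Z_\tau\ge kr-\alpha].$$

*Proof.* **The decoder.** The decoder receives $\tau$, a reference vector $x$, and the outputs $a_1,\dots,a_\tau$ at times $D,\dots,\tau D$. It draws $U$ uniformly from $[-D,D]$. It sets $Y_i=U+a_i-\sum_{j\le i}x_j$ for $1\le i\le\tau$, and $Y_i=U$ for $i\le0$.

It also draws $\sigma$ uniformly from $\{0,\dots,2^{\lfloor\log_2n\rfloor}-1\}$. The *nodes* of level $\ell$ are the intervals $\sigma+[i2^\ell,(i+1)2^\ell)$, where $i\in\mathbb Z$ and $2^\ell\le n$. Each $I\in\mathcal I$ is a node with probability $1/|I|$.

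A node $I$ of positive level is *visible* if $\max I+2|I|\le\tau$. It is *marked* if it is visible and $\Delta_I(Y)\ge k/2$. All singletons $\{i\}$ with $i\le\tau$ are also marked. The decoder performs the following walk $r$ times independently, with the same marks, and returns the tuple of results.

1. Choose a marked node $I$ with probability proportional to $(|I|/(\tau+1-\min I))^2$. Let $W$ be the sum of these weights.
2. While the current node $M$ has positive level, move to a marked node $I\subseteq3M$ with $|I|<|M|$. Choose it with probability proportional to $(|I|/|M|)^2$.
3. At a singleton $M$, return a uniform element of $3M$.

The total weight in step 2 is positive and at most $3\sum_{j\ge1}2^j4^{-j}=3$.

**The experiment.** Fix $m_1,\dots,m_r\in\{1,\dots,\lceil n/2\rceil\}$. Draw $\tau$ uniformly from $\{\lceil n/2\rceil,\dots,n\}$, independently of everything else. Each value has probability at most $2/n$. Define the *targets* $J_p=\tau+1-m_p$.

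The algorithm runs on $X$. The reference vector is obtained from $X$ by subtracting $k$, modulo $D$, from coordinate $J_p$ for each $p$. Unless a coordinate wraps around,
$$Y_i=Z_i+U+k\,\#\{p:J_p\le i\}.\tag{6}$$
In the analysis we compute marks from (6) whether or not a wrap occurs. We will show that
$$\Pr[\text{no wrap},\ Z_\tau\ge-\alpha,\ \text{the decoder returns }(J_1,\dots,J_r)]\ge e^{-O(r(r+\nu_k))}.\tag{7}$$

**A good event.** Let $\rho=e^{-6\theta D}/4$. Call $j$ *bad* if, for some $I\in\mathcal I$ containing $j$, more than a $\rho$ fraction of $I^+$ consists of outliers. The interval $[j,\max I^+]$ then has outlier density above $\rho/2$. Choosing such intervals greedily from the left covers all bad points by disjoint intervals. So the number of bad points is at most $2/\rho$ times the number of outliers.

Let $\mathcal G$ be the event that there is no wrap, $Z_\tau\ge-\alpha$, and no target is bad. A wrap has probability at most $kr/D\le1/8$. In case (i), the other two conditions fail with probability at most $e^{-u}+16re^{-u/2}\le1/2$. Here we use $u\ge7$ if $r=1$, and $r\le\sqrt u/8$ otherwise. In case (ii) they fail with probability at most $1/3$. Thus $\Pr[\mathcal G]\ge1/3$.

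**Noisy nodes.** Say that $I$ is *near* $J$ if $J\in3I$. Put $s_I=U+k\,\#\{p:J_p<\min I\}$, and call a node $I$ *noisy* if $|\Delta_I(Z+s_I)|\ge k/4$. We need two facts.

(A) *A marked node of positive level that is near no target is noisy.* Indeed, $Y=Z+s_I$ on $3I$.

(B) *On $\mathcal G$, a visible node containing a target is marked or noisy.* Here $Y\le Z+s_I$ on $I^-$, and $Y\ge Z+s_I+k$ on $I^+$. For $|s|\le2D$, only outliers are clipped in $Z+s$. So the derivative of $F_{I^+}(Z+s)$ in $s$ is almost everywhere at least $1-\rho e^{6\theta D}=3/4$. Since $|s_I|+k\le2D$, this gives $\Delta_I(Y)\ge\Delta_I(Z+s_I)+3k/4$, which proves (B).

Given $Z,\sigma,\tau$, the variable $s_I$ is uniform on an interval of length $2D$ inside $[-2D,2D]$. So a node $I$ is noisy with conditional probability at most $2\pi_I(k)$. Consequently, if deterministic weights $\omega(I,\tau)\ge0$ satisfy $\sum_\tau\omega(I,\tau)\le c|I|$ for all $I$, then
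$$\mathbb E\sum_{\text{noisy nodes }I}\omega(I,\tau)\le\sum_{I\in\mathcal I}\frac1{|I|}\cdot\frac2n\cdot c|I|\cdot2\,\mathbb E\pi_I(k)=4c\nu_k.\tag{8}$$

**One walk.** Fix a target $J=\tau+1-m$. Let $I_\ell$ be the node of level $\ell$ containing $J$, and let $c_\ell$ count the unmarked nodes among $I_0,\dots,I_{\ell-1}$.

For each level $\ell\ge1$, let $f_\ell$ be the sum of $(|I|/2^\ell)^2$ over the marked nodes $I$ that have level below $\ell$, lie in $(J-3\cdot2^\ell,J+3\cdot2^\ell)$, and are not near $J$. Put $f=\sum_\ell f_\ell$.

We claim that, from a marked node $M$ of level $\ell$ near $J$, the walk returns $J$ with probability at least
$$p_\ell=\tfrac13\,48^{-c_\ell}\exp\Big(-4\sum_{i=1}^\ell f_i\Big).$$
The sequence $p_\ell$ is non-increasing, and the claim is clear for $\ell=0$. For $\ell\ge1$, all of $I_0,\dots,I_{\ell-1}$ lie in $3M$. There are two cases.

- If $I_{\ell-1}$ is marked, the candidates near $J$ have total weight at least $1/4$, and the others have weight at most $f_\ell$. The next node is near $J$ with probability at least $1/(1+4f_\ell)\ge e^{-4f_\ell}$.
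- Otherwise, for some $j\ge1$, the nodes $I_{\ell-1},\dots,I_{\ell-j}$ are unmarked and $I_{\ell-j-1}$ is marked. The walk moves to that node with probability at least $4^{-j-1}/3\ge48^{-j}$.

The claim follows by induction.

Let $\ell^*$ be the largest level at which $I_\ell$ is visible, or $0$ if there is none. The nodes $I_1,\dots,I_{\ell^*}$ are all visible. A node $I_\ell$ of positive level is visible whenever $3\cdot2^\ell\le m$, so $m/6<2^{\ell^*}\le m$.

If $I_{\ell^*-j}$ is the highest marked node containing $J$, its weight in step 1 is at least $(2^{\ell^*-j}/(2m))^2\ge4^{-j}/144$. Let $v$ be the number of noisy nodes containing $J$. On $\mathcal G$, fact (B) gives $j+c_{\ell^*-j}\le v$. So on $\mathcal G$ the walk returns $J$ with probability at least
$$\frac{48^{-v}e^{-4f}}{432\,W}\ge e^{-\Gamma},\qquad\text{where }\Gamma=7+W+4v+4f.$$

**Bounding $\mathbb E\,\Gamma$.** By (8), $\mathbb Ev\le4\nu_k$.

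For $W$, singletons contribute at most $2$. Visible noisy nodes contribute at most $8\nu_k$ in expectation, by (8) and $\sum_{y\ge|I|}|I|^2/y^2\le2|I|$. By (A), every other marked node is visible and near some $J_p$. Such a node has $|I|\le m_p$ and
$$\tau+1-\min I\ge\max\{3|I|,\ m_p-|I|\}\ge m_p/2.$$
At most three nodes per level are near $J_p$, so they contribute $O(1)$ per target. Hence $\mathbb EW\lesssim r+\nu_k$.

For $f$, singletons contribute at most $\sum_{\ell\ge1}6\cdot2^{-\ell}=6$. A fixed $I$ lies in the window defining $f_\ell$ for at most $6\cdot2^\ell$ values of $\tau$. So (8) applies to the noisy nodes with $c=6$.

By (A), it remains to count nodes that are near another target $J'$ but not near $J$. The distance $\delta=|J-J'|$ is deterministic, and we may assume $\delta\ge1$. Such a node appears in $f_\ell$ only if $2^\ell\ge\max\{2|I|,\delta/4\}$. Its total contribution to $f$ is therefore $O(\min\{1,|I|^2/\delta^2\})$.

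There are $\min\{3\cdot2^i,\delta\}$ intervals of length $2^i$ near $J'$ and not near $J$. Each is a node with probability $2^{-i}$. The expected contribution of $J'$ is thus at most a constant times
$$\sum_{i\ge0}\min\{1,4^i/\delta^2\}\min\{3,\delta/2^i\}=O(1).$$
Hence $\mathbb Ef\lesssim r+\nu_k$, and so $\mathbb E\,\Gamma\lesssim r+\nu_k$.

By Markov's inequality, the sum of $\Gamma$ over the $r$ targets is $O(r(r+\nu_k))$ with probability at least $5/6$. This event and $\mathcal G$ hold together with probability at least $1/6$. The walks are conditionally independent, which proves (7).

**Applying privacy.** Fix $\tau$. For $\mathbf j\in\{1,\dots,\tau\}^r$, let $B(x,\mathbf j)$ be the event that the decoder with reference $x$ returns $\mathbf j$ and that $a_\tau-\sum_{i\le\tau}x_i\ge kr-\alpha$. For fixed $x$ these events are disjoint.

Let $x^{\mathbf j}$ be obtained from $x$ by adding $k$ to coordinate $j_p$ for each $p$. If $x^{\mathbf j}\in\{0,\dots,D-1\}^n$, we can change the $kr$ differing bits one at a time. Definition 1.1 gives
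$$\Pr_{\text{input }x}[B(x,\mathbf j)]\ge\prod_{p=1}^re^{-kG((\tau+1-j_p)D)}\Pr_{\text{input }x^{\mathbf j}}[B(x,\mathbf j)].$$
Sum over all such pairs $(x,\mathbf j)$ with weight $D^{-n}$. The left side is at most $\Pr[Z_\tau\ge kr-\alpha]$.

Now average over $\tau$, keep the tuples with all $m_p=\tau+1-j_p\le\lceil n/2\rceil$, and substitute $X=x^{\mathbf j}$. By (7), the right side is at least
$$e^{-O(r(r+\nu_k))}\Big(\sum_{m=1}^{\lceil n/2\rceil}e^{-kG(mD)}\Big)^r.$$
By monotonicity, the inner sum is at least half the sum over all $m\le n$. ∎

### 5.3 Proof of Theorems 5.1 and 1.3

*Proof of Theorem 5.1.* We first bound $DG(D)$ by the usual group privacy and packing arguments [1, 8].

In case (i), compare the zero stream with a stream that starts with $D$ ones. Consider the event that the output at time $D$ is at most $\alpha$. It gives $1-e^{-u}\le e^{DG(D)}e^{-u}$, so $DG(D)\ge u/2$.

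In case (ii), consider the event that $iD$ is the first block end at which the output exceeds $D/2$. It has probability at least $2/3$ on the stream whose ones fill exactly block $i$. So it has probability at least $\frac23e^{-DG(D)}$ on the zero stream. These $n$ events are disjoint, and on the zero stream their union has probability at most $1/3$. Hence $DG(D)\ge\ln(2n)$. In this case we define $u=\max\{1,\ln(T/D)\}$.

In both cases $u\lesssim DG(D)$.

Write $\Lambda_k=\Lambda_k(D,T)$. Lemma 5.3 with $r=1$ gives $\Lambda_k\lesssim1+\nu_k$ for $k\le D/8$. By Lemma 5.2,
$$\sum_{k\in\{1,2,4,\dots,D/8\}}\varphi(\theta k)\Lambda_k\lesssim\theta D.$$
Since $\Lambda_k$ is non-increasing, $\sum_{k<D/4}\min\{1,\theta k\}\Lambda_k\lesssim D$. Since $\theta D\ge1/2$, we also get $\Lambda_{D/8}=O(1)$.

For $k\ge D/4$ we have $\Lambda_k\le e^{\Lambda_{D/8}}e^{-(k-D/8)G(D)}$. These terms sum to $O(1/G(D))=O(D)$. In both cases, therefore,
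$$\sum_k\min\{1,ku/D\}\Lambda_k\lesssim D.$$

It remains to check the last hypothesis of Lemma 2.1(b).

In case (i) it holds if $u\le D^2$. If $u>D^2$, then $\theta\ge1$, and Lemma 5.2 gives $\nu_1\lesssim D$. Apply Lemma 5.3 with $k=1$ and $r=D/8$. Since $r-\alpha>\alpha$, its right side is at most $e^{-u}$. Thus $\sum_{m\le n}e^{-G(mD)}\le e^{O(D)-8u/D}$, as required.

In case (ii), enlarging $\alpha$ at the outset to at least $\sqrt{\ln(eT)}$ ensures $u\le D^2$. If $G(d)\le cd$, no enlargement is needed, because $u\lesssim DG(D)\le cD^2$. Lemma 2.1(b) gives a $(T,u)$-feasible $D'\ge D$ of the claimed size. It is also $(T,\max\{1,\ln(T/D')\})$-feasible. ∎

*Proof of Theorem 1.3.* Theorem 5.1 gives the lower bounds. For $\mathrm{err}_2$, apply it with $u=7$ after Chebyshev's inequality, and use $\Phi_G(T,1)\le\Phi_G(T,7)$.

The upper bound on $\mathrm{err}_2$ is Theorem 1.5. For $\mathrm{err}_\beta$, put $u=\ln(1/\beta)$. Use Theorem 1.5 if $u\le2\Phi_G(T,u)^2$, and Lemma 3.4 otherwise.

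For $\mathrm{err}_\infty$, let $D=\Phi_G^\infty(T)$ and $u=\max\{1,\ln(T/D)\}$. If $D>T$, output $0$. Otherwise run Algorithm 2 with parameter $u+2$, and refresh the published output only at multiples of $D$. We have $\Phi_G(T,u+2)\le3D$. A union bound gives maximum error $O(D+\sqrt u)$ with probability at least $1-e^{-2}$. If $G(d)\le cd$, then $u<DG(D)\le cD^2$, so this error is $O_c(D)$. ∎

## 6 Conclusion

Formula (1) gives the optimal error per time step of binary counting under every expiration function, up to a constant factor and an additive constant. Three questions remain open.

- For $G$ of superlinear growth, our bounds on the maximum error leave an additive gap of $O(\sqrt{\log T})$.
- For real inputs, our algorithm loses a constant factor in $G$. We do not know the exact behavior near $G(d)=\ln d$ in that case.
- It would be interesting to find the analogous formula for concentrated differential privacy [4].

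## References

[1] J. D. Andersson, M. Henzinger, R. Pagh, T. A. Steiner, J. Upadhyay. Continual counting with gradual privacy expiration. NeurIPS 2024. arXiv:2406.03802.

[2] J. D. Andersson, L. Retschmeier, B. Nelson, R. Pagh. Private lossless multiple release. arXiv:2505.22449, 2025.

[3] K. Bairaktari, M. E. Dahl, K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.

[4] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.

[5] J. Bolot, N. Fawaz, S. Muthukrishnan, A. Nikolov, N. Taft. Private decayed predicate sums on streams. ICDT 2013.

[6] M. Gupte, M. Sundararajan. Universally optimal privacy mechanisms for minimax agents. PODS 2010.

[7] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.

[8] C. Dwork, M. Naor, T. Pitassi, G. N. Rothblum. Differential privacy under continual observation. STOC 2010.

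[9] C. Dwork, M. Naor, O. Reingold, G. N. Rothblum. Pure differential privacy for rectangle queries via private partitions. ASIACRYPT 2015.

[10] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. Foundations and Trends in Theoretical Computer Science, 2014.

[11] Q. Geng, P. Viswanath. The optimal mechanism in differential privacy. arXiv:1212.1186, 2012.

[12] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, K. Wu. On differentially private counting on trees. ICALP 2023.

[13] C. Harrison, E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.

[14] F. Koufogiannis, S. Han, G. J. Pappas. Gradual release of sensitive data under differential privacy. arXiv:1504.00429, 2015.

## A Omitted Proofs

### A.1 Omitted Proofs from Section 2

*Proof of Lemma 2.1.* (a) If $G(D)\le u/D$, every logarithm in (1) is at least $\ln2$, and the series diverges. The second claim follows by dropping the factors $e^{ku/D}$.

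(b) Put $D'=\lceil7c\rceil D$, so that $u/D'\le G(D)/2$. For $k\ge2$, the $k$th term of (1) at $D'$ is at most $\min\{1,ku/D\}\Lambda_{\lfloor k/2\rfloor}$. These terms sum to at most $5cD$.

If $u\le cD^2$, the first term is at most $\min\{1,u/D\}\Lambda_1+u/D\le2cD$. Under the other hypothesis it is at most $\ln(1+e^{cD})\le2cD$. ∎

*Proof of Lemma 2.2.* We may take $\theta=u/D$. Lemma 2.1(a) then gives
$$\sum_k\varphi(\theta k)\Lambda_k/k\le u.\tag{9}$$
Write $D=2^pD_0$. Grouping terms in runs of length $2^p$ gives $\Lambda_1(D_0,t)\le p+\Lambda_1$. So $H\lesssim D+\Lambda_1$. We split the levels into three classes.

Levels with $b_\ell<8$ contribute $O((H+1)\varphi(\theta))=O(\theta D+\varphi(\theta)\Lambda_1)=O(u)$.

Levels $\ell\le2p$ have $b_\ell\le(\ell+1)D_0$. They contribute $O(\theta D_0(p+1)^2)=O(u)$.

Every other level has $\ell\ge2p+1$ and $8k\le b_\ell<16k$ for some power of two $k$. Keeping only the terms $m\le2^{\ell-p}$ in $\Lambda_k$ gives
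$$\Lambda_k\ge(\ell-p)\ln2-kG_\ell\ge(\ell+1)\Big(\frac{\ln2}2-\frac18\Big)\ge\frac{\ell+1}5.$$
So at most $5\Lambda_k$ of these levels correspond to $k$. Their contribution is at most a constant times
$$\varphi(\theta k)\Lambda_k\lesssim\sum_{k/2<j\le k}\varphi(\theta j)\Lambda_j/j.$$
Sum over powers of two $k$ and apply (9). ∎

### A.2 Omitted Proofs from Section 3

*Proof of Lemma 3.1.* We use two standard results.

- The binary tree mechanism [7, 8] on at most $2^h$ inputs can be made $\eta/3$-DP, with each error a sum of at most $h+1$ independent $\mathrm{Lap}(3(h+1)/\eta)$ variables. It uses $O(h)$ space and $O(1)$ amortized time.
- Let $q_i$ be queries of sensitivity one, and let $\xi_0\sim\mathrm{Lap}(6/\eta)$ and $\xi_i\sim\mathrm{Lap}(12/\eta)$ be independent. Reporting the first $i\ge1$ with $q_i+\xi_i\ge A+\xi_0$ is $\eta/3$-DP [10, Theorem 3.23].

The counter works in phases. Each phase starts a fresh tree mechanism on the remaining inputs. It also starts a fresh threshold test with $A=C_0h^2/\eta$, where $q_i$ is the absolute error of the tree's $i$th output.

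If the test fires, the phase suppresses that tree output and ends. It releases the sum of its inputs, including the current one, plus $\mathrm{Lap}(3/\eta)$. The counter outputs the total of the released phase sums, plus the current tree output if there is one.

*Privacy.* Once the tree outputs are fixed, the queries have sensitivity one. By composition, the transcript of a phase is $\eta$-DP. The density of a full transcript is a product over its phases, and each factor depends only on the inputs in that phase. Changing one input changes one factor, by at most $e^\eta$.

*Accuracy.* At $\theta_1=\eta/(24(h+1))$ we have $\mathbb Ee^{\theta_1(q_i+|\xi_i|+|\xi_0|)}\le e^{O(h)}$. For large $C_0$, a union bound over $2^h$ steps shows that a fresh phase fires with probability at most $1/2$. So the number $N$ of completed phases satisfies $\Pr[N\ge j]\le2^{-j}$, and the expected number of phases is at most $2$.

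Write $Y=Y_1+Y_2$. Here $Y_1$ is the noise in the completed phase sums, and $Y_2$ is the current tree error, or $0$ if the test has just fired. Negating all tree noise and all phase-sum noise leaves the tests unchanged. Hence $Y$ and $Y_2$ are symmetric.

The phase-sum noise is independent of $N$. So for small $c_0$,
$$\mathbb Ee^{2\theta Y_1}=\mathbb E(1-36\theta^2/\eta^2)^{-N}\le e^{O(\theta^2/\eta^2)}.$$

Define $\mu$ by
$$\mu-1=\max_i\ \mathbb E\big[(\cosh(2\theta q_i)-1)\,\mathbf 1\{q_i\le A+|\xi_0|+|\xi_i|\}\big],$$
where the expectation refers to a fresh phase. Summing over the possible starting times of the current phase gives $\mathbb E\cosh(2\theta Y_2)\le1+2(\mu-1)\le\mu^2$.

If $\theta h/\eta\le1/24$, dropping the indicator gives $\ln\mu\lesssim\theta^2h^3/\eta^2$. In all cases, the indicator gives $\ln\mu\le2\theta A+O(\theta/\eta)\lesssim\theta h^2/\eta$. Thus $\ln\mu\lesssim h\varphi(\theta h/\eta)$. Finally, by symmetry and the Cauchy–Schwarz inequality,
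$$\mathbb E\cosh(\theta Y)=\mathbb Ee^{\theta Y}\le\big(\mathbb Ee^{2\theta Y_1}\;\mathbb E\cosh(2\theta Y_2)\big)^{1/2}\le e^{O(h\varphi(\theta h/\eta))}.\qquad∎$$

*Proof of Lemma 3.2.* Let $f$ be the density of $\mathrm{Lap}(1/\gamma)$. The density of $\zeta_\gamma$ lies between $e^{-\gamma}f$ and $e^\gamma f$. A shift by at most $1$ changes $f$ by a factor of at most $e^\gamma$. This proves $3\gamma$-DP.

For $\theta b\le1/2$ we have $\mathbb E\cosh(\theta\,\mathrm{Lap}(b))\le1+\frac43\theta^2b^2$. Therefore $\psi_\theta(\zeta_\gamma)\le\frac43(e^{-\gamma}+e^{-2\gamma})\theta^2/\gamma^2$. ∎

*Proof of Lemma 3.3.* Put $q_0=1$ and $q_i=e^{-\gamma_i}$. Let $V_i\in\{0,1,\dots,\infty\}$ be independent with $\Pr[V_i\ge a]=(q_i/q_{i-1})^a$. Let $A_i=\min\{V_1,\dots,V_i\}$, so that $\Pr[A_i\ge a]=q_i^a$.

For $a_1\ge\dots\ge a_r\ge0$, the probability that $A_i=a_i$ for all $i\le r$ is
$$(1-q_1)\prod_{i=1}^r(q_i/q_{i-1})^{a_i}\prod_{2\le i\le r:\ a_i<a_{i-1}}(1-q_i/q_{i-1}).$$
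This is $q_r^{a_r}$ times a function of the differences $a_i-a_r$. So $A_r$ is independent of the differences $A_i-A_r$.

Let $N_i=A_i-A'_i$, where $(A_i')$ is an independent copy of $(A_i)$. The first $r$ releases can be simulated from $s+N_r$ alone. That value is $\gamma_r$-DP, since $\Pr[N_r=z]$ is proportional to $q_r^{|z|}$.

Finally, $\mathbb Ee^{\theta N_r}=(1-y^2)^{-1}$ with $y=\sinh(\theta/2)/\sinh(\gamma_r/2)$. We have $y\le\theta/\gamma_r\le1/2$ and $y\le e^{(\theta-\gamma_r)/2}$. The bound follows from $-\ln(1-y^2)\le2y^2$. ∎

### A.3 Proof of Corollaries 1.6 and 1.7

*Proof of Corollary 1.6.* Write $\Lambda_k=\Lambda_k(D,T)$.

**Upper bounds.** For $D>B$ we have $G(mD)\ge\varepsilon(1+\ln^\lambda m)$. Group the terms according to $\ell-1\le\ln m<\ell$. For some $c=c(\lambda)>0$,
$$e^{\Lambda_k}-1\le e^{-k\varepsilon/2}\sum_{1\le\ell\le L+1}e^{\ell-ck\varepsilon\ell^\lambda}.$$
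Let $h_k$ be the largest $\ell\le L+1$ with $ck\varepsilon\ell^{\lambda-1}\le2$, or $0$ if there is none. Then $\Lambda_k\lesssim h_k+e^{-k\varepsilon/2}$. Also, $h_k\ge\ell$ implies $k\lesssim\varepsilon^{-1}\max\{\ell^{1-\lambda},(L+1)^{1-\lambda}\}$. Summing over $\ell$ gives, with constants depending only on $\lambda$,
$$\sum_kk\Lambda_k\lesssim\frac{1+L^{3-2\lambda}}{\varepsilon^2}\quad(\lambda\ne3/2),\qquad\sum_k\Lambda_k\lesssim\frac{L^{2-\lambda}}\varepsilon\quad(\lambda\le1).\tag{10}$$

Now fix $\varepsilon$. If $\lambda>1$, then $h_k$ is bounded and vanishes for large $k$, uniformly in $T$. So $\sum_kk\Lambda_k=O(1)$. If $\lambda=1$ and $\varepsilon\ge1$, the bound $\Lambda_k\le\ln(1+e^{-k}\sum_{m\le T}m^{-k\varepsilon})$ gives $\sum_kk\Lambda_k=O(R)$. In every case,
$$\sum_kk\Lambda_k\lesssim\kappa^2R,\qquad\sum_k\Lambda_k\lesssim\kappa R.$$

Choose
$$D=2B+\Big\lceil\kappa\sqrt{R\min\{u,R\}}+\frac{u/\varepsilon}{\ln^\lambda(2+u/\varepsilon)}\Big\rceil.$$
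Then $u\lesssim DG(D)$ and $u\lesssim D^2$. Moreover,
$$\sum_k\min\{1,ku/D\}\Lambda_k\lesssim\min\{\kappa R,\ u\kappa^2R/D\}\le D.$$
Lemma 2.1(b) gives $\Phi_G(T,u)\lesssim D$. For (2), replace the first term inside the ceiling by $\varepsilon^{-1}(1+L^{3/2-\lambda})\sqrt u$ and use (10).

**Lower bounds.** Let $D\le T$ be feasible. The inequality $DG(D)>u$ forces $D\ge B$ and $D\gtrsim u/\ln^\lambda(2+u)$. For the remaining term we may assume that $T$ is large and $D\le\kappa R$.

- In the first case of the corollary, $\Lambda_k\ge\ln\lfloor T/D\rfloor-kG(T)\gtrsim L$ for all $k\le\max\{1,c'\kappa\}$, where $c'>0$ is a small constant.
- In the second case, $e^{\Lambda_1}\ge\sum_{m\le T/D}1/(e(mD+1))\gtrsim L/\ln L$, so $\Lambda_1\gtrsim\ln L$.

In both cases Lemma 2.1(a) gives $D\gtrsim\kappa R\min\{1,\kappa u/D\}$. Hence $D\gtrsim\kappa\sqrt{R\min\{u,R\}}$. In the third case this term equals $1$.

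Finally, $\Phi_G^\infty(T)\le\Phi_G(T,L)$. If $\Phi_G^\infty(T)\le\sqrt T$, then $\Phi_G^\infty(T)\ge\Phi_G(T,L/2)$. Otherwise it is at least $\max\{\sqrt T,\min\{B,T\}\}$. Either way it is $\Omega(\Phi_G(T,L))$. ∎

*Proof of Corollary 1.7.* If the series converges, choose $D$ with $\sum_{m\ge1}e^{-G(mD)}\le e^{-2}$. For $u=1$ and every $t$, the left side of (1) is at most $\sum_{k\ge1}e^{-k}<1$. So $\Phi_G(t,1)\le D$, and Theorem 1.5 gives bounded expected squared error.

If the series diverges, monotonicity gives $\sum_me^{-G(mD)}=\infty$ for every $D$. For each fixed $D$, the first term of (1) then tends to infinity with $t$. Hence $\Phi_G(t,1)\to\infty$, and Theorem 1.3 rules out bounded error. ∎
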